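# Minimax Rates for Embedding Learning Are Set by the Number of Distinct Partners

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2021) prove per-token convergence bounds of order $T^{-1/2}$ for SGD and frequency-aware SGD, and ask whether these bounds are minimax optimal. We determine the one-pass minimax rate, up to logarithmic factors, for every token and every interaction distribution. The rate is governed by the square root of the number of *distinct partners* that a token meets. Our lower bound covers all randomized algorithms, even those that know the distribution and serve only one token. One algorithm matches it for all tokens simultaneously, without knowing the distribution. Imbalance therefore changes the exponent of $T$. For exponential tails the optimal rate is $T^{-1}$. For polynomial tails of exponent $\nu>1$ it is $T^{-1+1/(2\nu)}$ with one gradient per sample, and $T^{-1+1/(2\nu+1)}$ with any fixed larger number.

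## 1 Introduction

An embedding table assigns a vector to each token, and each training example touches only a few rows. Li et al. (2021) analyze this setting one token at a time. Their frequency-aware SGD (FA-SGD) gives a token of frequency $p_k$ a learning rate proportional to $p_k^{-1/2}$. After $T$ samples, the squared gradient of that token is $O(1/T+\sqrt{p_k/T})$. A counter-based variant (CF-SGD) has a similar guarantee when the frequencies are unknown. Their main examples are exponential and polynomial tails, and they leave minimax optimality open.

SGD is optimal for general non-convex stochastic problems, so one might expect the exponent $1/2$ to be right. Embedding learning, however, has a special kind of noise. Given that a token is sampled, its gradient is random only through the identity of its partner, and under a skewed distribution the same partners keep returning.

> **Questions.** *For a given interaction distribution, how small can the gradient of each token be made? Can all tokens reach their limits together when the distribution is unknown?*

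**Our contributions.**

- We prove a lower bound for each token and each distribution (Theorem 1). Every pair loss in the construction is smooth, and the bound allows the algorithm to exploit repeated pairs.
- We match all these bounds with one algorithm that is told nothing about the distribution (Theorem 2). The gap is a power of $\log T$, independent of the vocabulary size and the dimension.
- We evaluate the rates on the distributions of Li et al. For the most frequent tokens and the worst joint distribution, they are as follows, up to logarithms.

| Token frequencies | SGD and FA-SGD bound | Optimal, one gradient per sample | Optimal, two or more |
|---|---|---|---|
| Exponential tail | $T^{-1/2}$ | $T^{-1}$ | $T^{-1}$ |
| Polynomial tail, $\nu>1$ | $T^{-1/2}$ | $T^{-1+1/(2\nu)}$ | $T^{-1+1/(2\nu+1)}$ |

### 1.1 Related Literature

**Lower bounds for non-convex problems.** Carmon et al. (2020) prove the noiseless rate $1/T$. We use their ideas of a chain of hidden directions and a bounded reparametrization. Drori and Shamir (2020) prove the rate $T^{-1/2}$ for SGD. Arjevani et al. (2023) prove it for all algorithms, and prove $T^{-2/3}$ under mean-squared smoothness. They choose the noise distribution, whereas ours is prescribed and each sample must be smooth.

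For sums of $n$ equally weighted terms, SAGA attains $n^{2/3}/T$ (Reddi et al., 2016), and SPIDER attains $\sqrt n/T$ using two gradients per sample (Fang et al., 2018). Peng et al. (2026) prove the matching lower bound for individually smooth terms. Our construction for several gradients per sample uses their principle of spreading each hidden direction weakly over all terms. These results give neither distribution-specific nor per-token rates.

**Sparse and imbalanced data.** Duchi et al. (2013) find minimax rates for sparse convex problems. Jiang et al. (2024) separate AdaGrad from SGD under coordinate-wise assumptions. Kunstner and Bach (2025) and Everett and Paquette (2026) analyze particular optimizers under imbalanced frequencies.

**Tools.** Our algorithm uses dyadic variance reduction (Arora et al., 2023), waiting times as inverse-probability weights (Neu and Bartók, 2013), and median selection (Hsu and Sabato, 2016). It corrects its frequency estimates only after a detected error, following Hardt and Rothblum (2010) and Dwork et al. (2015). The Gaussian conditioning in our lower bound is as in Bolthausen (2014).

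**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c,C$ denote positive absolute constants that may change between lines. $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$.

## 2 Problem Setup

Let $U$ and $V$ be finite sets of users and items, let $X=U\cup V$, and let $D$ be a distribution on $U\times V$. A table $\Theta$ has one row $\theta_k$ per token, and

$$f(\Theta)=\sum_{i\in U,\,j\in V}D(i,j)\,\ell(\theta_i,\theta_j;y_{ij}).$$

The *partners* of a token $k$ are the tokens $j$ on the other side. We write $D(k,j)$ for the probability of their pair, and $g_{kj}(\Theta)$ for the gradient of its loss in $\theta_k$. Thus $\nabla_kf=\sum_jD(k,j)g_{kj}$. The frequency $p_k=\sum_jD(k,j)$ is assumed positive.

**Assumption 1 (Conditional variance).** For all $k$ and $\Theta$, we have $\sum_jD(k,j)\|g_{kj}-\nabla_kf/p_k\|^2\le p_k\sigma_k^2$.

**Assumption 2 (Smoothness).** Each $\ell(\cdot,\cdot;y)$ is twice continuously differentiable, and the four blocks of its Hessian have norm at most $L$.

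**Assumption 3 (Initial gap).** The initial table satisfies $f(\Theta^0)-\inf f\le\Delta$, and $\sum_kp_k\sigma_k^2\le2L\Delta$.

For a common $\sigma$, the last condition reads $\sigma^2\le L\Delta$. Li et al. use it in their corollaries for CF-SGD.

An algorithm receives $T\ge2$ independent pairs from $D$, one at a time. After seeing a pair, it may query the value and gradient of that pair's loss at $K$ adaptively chosen points. It may use randomness and unlimited memory, and it outputs any table $\hat\Theta$. SGD, FA-SGD and CF-SGD have $K=1$. With $D$ fixed, define

$$\mathfrak R_k=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla_kf(\hat\Theta)\|^2 .$$

The supremum is over all dimensions, losses, labels and initial tables satisfying Assumptions 1–3.

**Remark 1.** We allow any label set and do not require $\ell$ to be symmetric. The proofs of Li et al. apply to this class, since they use symmetry only to bound a Hessian block and never use that labels are binary. Proposition 1 treats binary labels and a symmetric loss.

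## 3 Theoretical Results

We state the rate, evaluate it on imbalanced distributions, and then describe the algorithm. All proofs are in Appendix A.

### 3.1 The minimax rate of each token

Put

$$H_k(x)=\sum_j\min\{1,xD(k,j)\},\qquad \lambda_k=\frac{p_k\sigma_k^2\,T}{L\Delta}.$$

Up to a constant factor, $H_k(x)$ is the expected number of distinct partners of $k$ in $x$ samples. Let $\kappa=0$ if $K=1$, and $\kappa=1$ if $K\ge2$. Define $b_k\ge1$ and $r_k$ by

$$b_k^2=1+H_k\big(\lambda_k/b_k^{\kappa}\big),\qquad r_k=\frac{L\Delta}{T}\min\{p_kT,\ b_k\}.$$

The first equation has a unique solution by monotonicity.

**Theorem 1 (Lower bound).** For every $D$ and every token $k$,
$$\mathfrak R_k\ \ge\ \frac{c\,r_k}{K\sqrt{\log T}}.$$

**Theorem 2 (Simultaneous upper bound).** There is an algorithm that makes at most $\min\{K,2\}$ queries per sample, is given only $T,L,\Delta,\{\sigma_k\}$ and $\Theta^0$, and has the following guarantee. For every $D$ and every instance, with probability at least $1-T^{-2}$,
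$$\|\nabla_kf(\hat\Theta)\|^2\le C\,r_k\log^5T\qquad\text{for all }k\in X.$$
The same bound holds in expectation.

Up to logarithms, then, tokens do not compete for accuracy, and knowing $D$ does not help. A second gradient per sample can improve the exponent, but a third cannot.

Following Carmon et al., call an algorithm *zero-respecting* if each table entry keeps its initial value, in queries and in the output, until some reply has a nonzero derivative in that entry. SGD, FA-SGD, CF-SGD, AdaGrad, Adam and our algorithm all qualify.

**Proposition 1 (Binary labels).** For zero-respecting algorithms, Theorem 1 holds with labels $\pm1$ and one symmetric, nonnegative loss. In these instances Assumptions 2 and 3 hold, and Assumption 1 holds at every table that such an algorithm can reach.

This is the setting of Li et al., who state the variance assumption at the iterates.

### 3.2 When can FA-SGD be improved?

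The bounds of Li et al. for FA-SGD and SGD are, respectively, of order

$$\frac{L\Delta}T+\sqrt{\frac{L\Delta\,p_k\sum_lp_l\sigma_l^2}{T}}\qquad\text{and}\qquad\frac{L\Delta}T+\sqrt{\frac{L\Delta\sum_lp_l^2\sigma_l^2}{T}}.$$

Since $H_k(x)\le p_kx$, we always have $r_k\le L\Delta/T+p_k\sigma_k\sqrt{L\Delta/T}$. For a common $\sigma$, this improves the noise term of FA-SGD by a factor $\sqrt{p_k}$. Both earlier bounds are optimal up to logarithms when $K=1$, $p_k$ is constant, and every $D(k,j)$ is at most $1/\lambda_k$.

In the corollaries, $L\Delta=\sigma_k^2=1$ and $K$ is fixed. Constants may depend on the tail parameter.

**Corollary 1 (Uniform Distribution).** Let $|U|=|V|=N$, $T\ge N^3$ and $K=1$. If $D$ is uniform on a perfect matching, then $\mathfrak R_k=\tilde\Theta(1/T)$. If $D$ is uniform on $U\times V$, then $\mathfrak R_k=\tilde\Theta(\sqrt N/T)$.

The two distributions have identical token frequencies, so frequencies alone do not determine the rate.

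**Corollary 2 (Exponential Tail).** Suppose the user and the item of rank $n$ have frequency proportional to $e^{-\tau n}$, with $\tau>0$. For every $D$ with these marginals, $\mathfrak R_k=\tilde\Theta(\min\{p_k,1/T\})$.

**Corollary 3 (Polynomial Tail).** Suppose these frequencies are proportional to $n^{-\nu}$, with $\nu>1$ and $|U|,|V|\ge T^{1/\nu}$. For every $D$ with these marginals, $\mathfrak R_k=\tilde O(T^{-1+1/(2\nu+\kappa)})$. If $D$ is the product of its marginals, a token of rank $n\le T^{1/\nu}$ has

$$\mathfrak R_k=\tilde\Theta\Big(\frac1T\Big[1+\big(T/n^{2\nu}\big)^{1/(2\nu+\kappa)}\Big]\Big).$$

For $\nu=2$, the bound $T^{-1/2}$ for the top tokens can thus be improved to $T^{-3/4}$ with one gradient per sample and to $T^{-4/5}$ with two. Neither exponent can be improved further.

### 3.3 Attaining the rate without frequency information

The algorithm tracks how each token's gradient changes. It evaluates one batch at an old table and another at the current table. A pair that occurs in both batches gives an exact gradient difference.

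These differences must be weighted by the unknown $D$. Empirical counts are a natural choice, but the iterates then depend on the counting errors. For $H$ partners, the direct bound on the resulting squared bias is of order $H/T$, and we need $\sqrt H/T$. We therefore check the weights against a holdout and correct them when the check fails. About $\sqrt H$ corrections suffice.

> **Algorithm 1** (outline; details in Appendix A.3)
>
> 1. Spend a constant fraction of the samples on counting. Freeze very rare tokens. Give every other token a tolerance, a step length and working weights.
> 2. In each round, update an estimate $\hat g_k$ of every unfrozen token's gradient.
> 3. While some token fails its check, correct its weights and replace its holdout.
> 4. If some $\hat g_k$ exceeds its tolerance, move that one row along $-\hat g_k$ and go to step 2. Otherwise output the table.

## 4 Conclusion

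The optimal rate of a token depends on how many different partners it meets. On both tail families of Li et al., it is polynomially faster than $T^{-1/2}$.

The results concern one pass over the data and unrestricted embedding dimension, and the logarithmic factors are not matched. With one shared loss and binary labels, the lower bound is proved only for zero-respecting algorithms. Algorithm 1 also stores information for individual pairs. Whether the same rates are possible with the small memory of CF-SGD remains open.

## A Analysis

### A.1 Proof of Theorem 1

Fix $k$, and write $p,\lambda,H,D_j$ for $p_k,\lambda_k,H_k,D(k,j)$. Assumption 3 gives $\lambda\le2T$.

**Proposition 2.** There is an absolute constant $n_0$ such that the following hold.

(a) $\mathfrak R_k\ge c\,L\Delta\min\{pT,1\}/(KT)$.

(b) Suppose there are disjoint groups of partners $B_1,\dots,B_{2n}$ whose masses $q_a=\sum_{j\in B_a}D_j$ lie in $[q,2q]$, where $n\ge n_0$ and $q\lambda\ge n^{\kappa/2}$. Then $\mathfrak R_k\ge c\sqrt n\,L\Delta/T$.

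*Proof of Theorem 1.* Put $x=\lambda/b_k^\kappa$. If $H(x)\le C\log T$, use (a).

Otherwise, greedily pack the partners with $D_j<1/x$ into groups of mass in $[1/x,2/x]$, discarding the remainder. Make each other partner its own group. This gives between $H(x)/2-1$ and $H(x)$ groups, with masses in $[1/x,1]$. Some range $[q,2q]$ with $q\ge1/x$ contains $2n\ge cH(x)/\log T$ of them. Since $n\le b_k^2$, we have $q\lambda\ge n^{\kappa/2}$, and (b) applies. ∎

We now prove Proposition 2. Pairs that do not contain $k$ get loss zero. The pair $(k,j)$ gets a rescaled function $h_j$ of $\theta_k$ alone, and $\Theta^0=0$.

**Step 1: a chain with a clock.** Fix a smooth nondecreasing $\gamma$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put

$$\beta(t)=1-\gamma(|t|),\quad\chi(t)=\gamma(t+2)-\gamma(t+1),\quad\omega(t)=\int_{-\infty}^t\beta(t'/2)\,dt',\quad\rho(z)=\beta(\|z\|/R_0)\,z.$$

Then $\chi\ge0$ is supported on $[-1,1]$, and its integer translates sum to one. Also $0\le\omega\le8$, $\omega'=1$ on $[-2,2]$, and $\|\rho\|\le2R_0$.

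The variable is $x=(s,z_0,\dots,z_M)\in\mathbb R\times(\mathbb R^{d_0})^{M+1}$. Given *keys* $u_1,\dots,u_M\in\mathbb R^{d_0}$, define for $1\le m\le M$

$$e_m=\langle u_m,\rho(z_0)\rangle,\quad e'_m=\langle u_m,\rho(z_m)\rangle,\quad\Gamma_m=\gamma(e'_m),\quad\phi_m=\beta(s-m)(\Gamma_{m-1}+\Gamma_m+\Gamma_{m+1}).$$

Here $\Gamma_m=1$ for $m\le0$, and $\Gamma_m=0$ for $m>M$. Let $G=G_0+G_1$, where

$$G_0=A_0\int_0^s\sum_{m\in\mathbb Z}\chi(t-m)(1-2\Gamma_m)\,dt-\sum_{m=1}^M\beta(s-m)\gamma(e_m)\omega(e'_m)+\frac1{32}\sum_{m=0}^M\|z_m\|^2,$$

$$G_1=-\sum_{m=1}^M\phi_m\,\omega(e_m).$$

Informally, $G_1$ pulls $z_0$ toward the next key. Then $G_0$ copies that key into $z_m$ and advances the clock $s$.

**Lemma 1.** There are absolute constants $A_0,R_0,\delta_0$ such that, if the Gram matrix of the keys is within $\delta_0$ of the identity, then:

1. $\|\nabla^2G_0\|$, $\|\nabla^2G_1\|$ and $\|\nabla G_1\|$ are at most $C$, and $G(0)-\inf G\le CM$;
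2. $\|\nabla G(x)\|\ge1/64$ whenever $e'_M\le1$.

*Proof.* Write $G=\Phi(s,e,e')+\frac1{32}\sum\|z_m\|^2$. All first and second partial derivatives of $\Phi$ are bounded. Its Hessian is diagonal outside the block formed by $s$ and the variables with $|m-s|<3$. The same holds for $G_0$ and $G_1$ separately, and the gradient of $G_1$ is supported on that block. The keys define a linear map of bounded norm, and $\rho$ acts blockwise with bounded first and second derivatives. This gives the derivative bounds. Also $G(0)\le0$ and $G\ge-A_0(M+1)-C$, which proves part 1.

For part 2, suppose $\|\nabla G(x)\|<1/64$. Put $w_m=-\partial\Phi/\partial e_m$ and $w'_m=-\partial\Phi/\partial e'_m$. Every term in these derivatives is nonnegative, so

$$\phi_m\omega'(e_m)\le w_m\le C,\qquad\beta(s-m)\gamma(e_m)\omega'(e'_m)\le w'_m\le CA_0.$$

At most four $w_m$ are nonzero, and the Jacobian of $\rho$ is bounded independently of $R_0$. Hence every $\|z_m\|\le CA_0$. Choose $R_0$ larger than this, so that $\rho$ is the identity near each $z_m$. Taking inner products of the block gradients with $u_m$ gives, for small $\delta_0$,

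$$e_m\ge16w_m-1,\qquad e'_m\ge16w'_m-1.\tag{1}$$

Choose an integer $m$ with $s\in[m,m+1]$. Then $\partial_sG$ is $A_0$ times a convex combination of $1-2\Gamma_m$ and $1-2\Gamma_{m+1}$, plus a term bounded by a constant $C'$ independent of $A_0$. If $\Gamma_m+\Gamma_{m+1}<1/4$, then $\partial_sG\ge A_0/2-C'$.

Otherwise $m<M$, because $\Gamma_i=0$ for $i\ge M$. Each $i\in\{m,m+1\}$ with $i\ge1$ has $\phi_i\ge1/4$. By (1), $e_i\ge-1$, and $e_i\le2$ would force $e_i\ge3$. So $e_i>2$, and the same argument gives $e'_i>2$. Thus $\Gamma_m=\Gamma_{m+1}=1$ and $\partial_sG\le C'-A_0$. With $A_0=2C'+2$, both cases are contradictions. ∎

**Step 2: masks.** Let $Z$ be a matrix with $d_0$ rows and independent $N(0,1/d_0)$ entries. For part (b), we hide the keys with functions $N_1,\dots,N_{2n}$.

For $K=1$, the columns of $Z$ are the keys and vectors $\xi_{a,l,i}$. Let $J$ be the least positive integer with $64^J\ge\sqrt n$. Put $\alpha_l=4^l$ for $0\le l<J$, and $\alpha_J=8^J$. For $a\le n$, define

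$$N_a=-N_{n+a}=\sum_{l=1}^J\sum_{i=0}^M\alpha_l8^l\,\beta(8^{-l}s-i)\,\big\langle\xi_{a,l,i},\rho(8^{-l}z_0)\big\rangle.$$

Level $l$ has value $O(\alpha_l8^l)$, gradient $O(\alpha_l)$ and Hessian $O(\alpha_l8^{-l})$.

For $K\ge2$, the columns of $Z$ are vectors $\xi_{a,m}$, and we define

$$u_m=\frac1{\sqrt{2n}}\sum_{a=1}^{2n}\xi_{a,m},\qquad N_a=\sum_{m=1}^M\phi_m\big\langle u_m-\sqrt{2n}\,\xi_{a,m},\ \rho(z_0)\big\rangle.$$

Call $Z$ *regular* if Lemma 1 applies and all columns have norm at most 2. This has probability tending to one as $d_0\to\infty$. Put $S=n^{\kappa/2}$. For regular $Z$, both constructions satisfy

$$\sum_aN_a=0,\qquad|N_a|\le C\sqrt n,\qquad\|\nabla N_a\|^2\le CS\sqrt n,\qquad\|\nabla^2N_a\|\le CS.$$

Let $\mu=2nq\le p$ and $M=2\lceil C_1\sqrt n\,qT/S\rceil$, with $C_1$ large. Since $qT/S\ge1/2$, we have $M\ge\sqrt n$. Set

$$h_j=\frac\mu pG_0+\frac q{q_a}(G_1+N_a)\quad(j\in B_a),\qquad h_j=\frac\mu pG_0\quad(j\text{ in no group}).$$

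For part (a), take instead $h_j=G$, $\mu=p$, $S=1$ and $M=\lceil8KpT\rceil+2$, with the keys as the columns of $Z$.

In all cases $\sum_jD_jh_j=\mu G$. Give the pair $(k,j)$ the loss

$$\frac{\Delta}{C_0\mu M}\,h_j(\theta_k/\tau),\qquad\tau^2=\frac{S\Delta}{\mu LM}.$$

For regular $Z$ and large $C_0$, the smoothness and gap bounds hold. The variance is zero in (a). In (b), subtracting the common term $(\mu/p)G_0$ bounds the left side of Assumption 1 by

$$2\mu\cdot\frac{L\Delta}{C_0^2\mu MS}\cdot CS\sqrt n\le\frac{L\Delta S}{qT}\le p\sigma_k^2.$$

All other tokens have zero gradients. If the output has $e'_M\le1$, Lemma 1 gives $\|\nabla_kf\|^2\ge c\mu L\Delta/(MS)$. This is the bound claimed in each part.

**Step 3: what the replies reveal.** Count the output as one last query, and ignore pairs that do not contain $k$. Say that key $m$ is *found* at the first query with $|e_m|>1$ or $|e'_m|>1$. Bold letters denote coefficient vectors, so $u_m=Z\mathbf u_m$ and $\xi=Z\boldsymbol\xi$. The $\mathbf u_m$ are orthonormal.

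We answer queries through *left measurements* $v^\top Z$ and *right measurements* $Z\mathbf w$. At each query, first measure $z_0^\top Z,\dots,z_M^\top Z$, and then measure any key just found. This determines the function value and the derivative in $s$.

The Jacobian of $\rho$ at $z$ is $\beta(\|z\|/R_0)I$ plus a multiple of $zz^\top$. In $\nabla G_0$ and in the blocks $z_1,\dots,z_M$, the key $u_m$ always carries a factor $\gamma(e_m)$, $\gamma'(e_m)$ or $\gamma'(e'_m)$. These factors vanish until the key is found. So only the $z_0$ block of $G_1$ and the mask remains. Since $\omega'(e_m)=1$ for unfound keys, the following right measurements determine it.

- In part (a), measure each $u_m$ with $\phi_m\ne0$.
- For $K\ge2$ and group $a$, measure each $\xi_{a,m}$ with $\phi_m\ne0$.
- For $K=1$ and group $a$ or $n+a$, measure $Z\mathbf w$, where
$$\mathbf w=-\beta\Big(\frac{\|z_0\|}{R_0}\Big)\sum_{m\text{ unfound}}\phi_m\mathbf u_m\pm\sum_{l,i}\alpha_l\,\beta(8^{-l}s-i)\,\beta\Big(\frac{\|z_0\|}{8^lR_0}\Big)\boldsymbol\xi_{a,l,i}.\tag{2}$$

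Let $\Pi$ be the projection onto the span of the right measurement vectors so far. Put $c_*=1/(16R_0^2)$.

**Lemma 2.** Let $\mathcal E$ be the event that, whenever a query finds a key $m$, we have $\|\Pi\mathbf u_m\|^2\ge c_*$ just before that query. Then $\Pr(\mathcal E)\to1$ as $d_0\to\infty$, uniformly over algorithms.

*Proof.* Conditioning an isotropic Gaussian on adaptively chosen linear functionals leaves an isotropic Gaussian on their common kernel, by induction on the functionals. Let $P$ project onto the orthogonal complement of the left measurement vectors. Given the history, $Z$ is therefore its conditional mean plus a matrix distributed as $P\tilde Z(I-\Pi)$, with $\tilde Z$ a fresh copy of $Z$. Hence

$$u_m=\hat u+\eta,\qquad\eta\sim N\big(0,(1-\|\Pi\mathbf u_m\|^2)P/d_0\big),$$

where $\hat u$ is the conditional mean. The corank of $P$ is bounded independently of $d_0$.

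Let $v$ be $\rho(z_0)$ or $\rho(z_m)$ at the next query. The four quantities

$$\langle\eta,v\rangle,\qquad\langle\eta,\hat u\rangle,\qquad\|\eta\|^2-1+\|\Pi\mathbf u_m\|^2,\qquad\|u_m\|^2-1$$

tend to zero in mean square, uniformly over algorithms. So $\|\hat u\|^2=\|\Pi\mathbf u_m\|^2+o(1)$ and $|\langle u_m,v\rangle|\le2R_0\|\Pi\mathbf u_m\|+o(1)$ in probability. A union bound over keys and queries finishes the proof. ∎

On $\mathcal E$, keys are found in order, at most one per query. Indeed, while the found keys are among $1,\dots,m-1$, we have $\phi_i=0$ for $i>m$. All right measurements are then orthogonal to those $\mathbf u_i$, so the next query cannot find such a key.

It remains to prove

$$\Pr(\mathcal E\text{ holds and key }M\text{ is found})\le1/8.\tag{3}$$

Given (3), for large $d_0$ there is probability at least $3/4$ that $Z$ is regular and key $M$ is not found. By averaging, some fixed regular $Z$ has the same failure probability or more, and Proposition 2 follows.

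**Step 4: proof of (3).**

*Part (a).* The expected number of queries before the output is at most $KpT$, and $M-1$ are needed. Apply Markov's inequality.

*Part (b), $K\ge2$.* Until key $m$ is found, $\|\Pi\mathbf u_m\|^2$ is the fraction of the $2n$ vectors $\xi_{a,m}$ that have been measured. None is measured before the query that finds key $m-1$. For $n\ge1/c_*$, each key thus needs at least $2c_*n-1\ge c_*n$ new samples from the groups. In total $c_*nM$ are needed, while at most $4nqT\le2nM/C_1$ are expected. Apply Markov's inequality.

*Part (b), $K=1$.* Give sample $t$ the class $a_t=a$ if its partner lies in $B_a\cup B_{n+a}$. Give all other samples class $0$. Each nonzero class has probability at most $4q$. Let $s_t$ be the queried clock value, and let $m_t$ be the least index not found before sample $t$, with $m_t=M+1$ if all are found. *Phase $m$* consists of the steps with $m_t=m$.

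For $a_t\ne0$, let $l_t$ be the largest $l\in\{1,\dots,J\}$ such that

$$|s_{t'}-m_t|\ge3\cdot8^l\quad\text{for all }t'<t\text{ with }a_{t'}=a_t.$$

Put $l_t=0$ if there is no such $l$. The *cost* of step $t$ is $\alpha_{l_t}^{-2}$. Steps of class $0$ cost nothing.

*Claim.* On $\mathcal E$, if key $m\ge2$ is found, then phases $m-1$ and $m$ together cost at least $c_*/9$.

Suppose they cost less, and let query $t^*$ find key $m$. Consider any $t<t^*$ whose vector (2) satisfies $\langle\mathbf w_t,\mathbf u_m\rangle\ne0$. Then

$$m_t\in\{m-1,m\},\qquad|s_t-m|<2,\qquad\|z_0\|<2R_0,\qquad|\langle\mathbf w_t,\mathbf u_m\rangle|\le3.$$

This step costs less than 1, so $l=l_t\ge1$. Let $i$ be an integer nearest to $8^{-l}m_t$, and put $\boldsymbol\xi^{(t)}=\boldsymbol\xi_{a_t,l,i}$. Since $|8^{-l}s_t-i|\le\frac12+\frac38$, we have $\langle\mathbf w_t,\boldsymbol\xi^{(t)}\rangle=\pm\alpha_l$.

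No other right measurement before $t^*$ involves $\boldsymbol\xi^{(t)}$. Earlier steps of this class have $|8^{-l}s_{t'}-i|\ge5/2$, and a later step of this class would cost 1. Therefore

$$\mathbf u_m-\sum_t\frac{\langle\mathbf w_t,\mathbf u_m\rangle}{\langle\mathbf w_t,\boldsymbol\xi^{(t)}\rangle}\,\boldsymbol\xi^{(t)}$$

is orthogonal to every right measurement before $t^*$, where the sum runs over the steps just considered. It follows that $\|\Pi\mathbf u_m\|^2\le9\sum_t\alpha_{l_t}^{-2}<c_*$. This contradicts $\mathcal E$ and proves the claim.

If all keys are found on $\mathcal E$, at least $M/2$ phases cost at least $c_*/18$ each. At most $M/4$ phases have more than $4T/M$ steps. Call a step *early* if it is among the first $\lfloor4T/M\rfloor$ steps of its phase. The early steps then cost at least $c_*M/72$ in total.

Now put $\psi(s)=\sum_{l\ge0}16^{-l}\mathbf 1\{|s|<24\cdot8^l\}$. For every $s$, we have $\sum_{m\in\mathbb Z}\psi(s-m)\le96$. A step of nonzero class costs at most

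$$n^{-1/2}+\sum_{t'<t}\mathbf 1\{a_{t'}=a_t\}\,\psi(s_{t'}-m_t).$$

Both $m_t$ and the event that $t$ is early are determined before $a_t$ is drawn. So the expected cost of all early steps is at most

$$4\sqrt n\,qT+4q\,\mathbb E\sum_{t':\,a_{t'}\ne0}\ \sum_{t\text{ early}}\psi(s_{t'}-m_t)\ \le\ 4\sqrt n\,qT+4q\cdot4nqT\cdot\frac{384\,T}M\ \le\ \frac{CM}{C_1}.$$

For large $C_1$, Markov's inequality gives (3). ∎

### A.2 Proof of Proposition 1

Let $Q$ be $G_0$ with all keys set to zero. It has a minimizer $x^*$, and $-A_0\le Q(x^*)\le0$. For regular $Z$, the function $h_j-(\mu/p)Q$ has bounded gradient, and its absolute value is at most

$$o_j=CM\big(\mu/p+\mathbf 1\{j\text{ is in a group}\}\big).$$

These bounds satisfy $\sum_jD_jo_j\le C\mu M$. Number the partners $j=1,2,\dots$, append a coordinate $\zeta$ to each row, and define

$$F(x,\zeta)=\frac\mu p\big(Q(x)-Q(x^*)\big)+\sum_j\beta(\zeta/\Omega-4j)\Big(h_j(x)-\frac\mu pQ(x)+o_j\Big)\ \ge0.$$

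The bumps have disjoint interiors, so $\|\nabla^2F\|\le CS$ for a large $\Omega$ independent of $Z$.

Give pairs containing $k$ the label $+1$, with the symmetric loss $F(x,\zeta')+F(x',\zeta)$. Give all other pairs the label $-1$, with loss zero. Start row $k$ at $(0,0)$ and partner $j$ at $(x^*,4j\Omega)$. Then $f\ge0$ and $f(\Theta^0)\le C\mu M$.

While only the $x$ part of row $k$ has moved, all other partial derivatives vanish, and the pair $(k,j)$ has loss $h_j(x)$ plus a constant independent of $Z$. A zero-respecting algorithm therefore faces the instance of Appendix A.1. Rescale as before, enlarging $C_0$. ∎

### A.3 Proof of Theorem 2

Let $\Lambda=\lceil C_2\log T\rceil$, $T_0=T/30$ and $R=\lfloor T_0/(C_3\Lambda^2)\rfloor$, with $C_2,C_3$ large. Until we undo the scaling at the end, constants $C$ do not depend on $C_2$ or $C_3$.

The function $f$ is $Lp_k$-smooth in $\theta_k$, so $\|\nabla_kf\|^2\le2Lp_k(f-\inf f)$. If $R=0$, then $T$ is bounded and we output $\Theta^0$. Otherwise rescale so that $L=1$ and $\Delta=R$. In these units, $v_k=p_k\sigma_k^2$ satisfies $v_k\le\lambda_k$ and $\sum_kv_k\le2R$. Whenever $f(\Theta)\le f(\Theta^0)$,

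$$\|\nabla_kf\|^2\le2p_kR,\qquad\sum_jD(k,j)\|g_{kj}\|^2\le4R.\tag{4}$$

**Step 1: counting.** Attach independent $\mathrm{Exp}(1)$ waiting times to the samples. The pairs then arrive as independent Poisson processes with rates $D(i,j)$. A *batch of length $w$* consists of the arrivals in the next $w$ time units. We use six periods:

- two of length $T_0$, giving independent empirical rates $\hat D$ and $\tilde D$, with marginals $\hat p$ and $\tilde p$;
- one of length $10T_0$, giving each pair a list of its inter-arrival *gaps*;
- two of length $T_0$, giving *holdout lists* of partners, one period for users and one for items;
- one of length $T_0$ for training.

If an instruction below cannot be carried out, or time or samples run out, the algorithm outputs $\Theta^0$. "With high probability" will mean with failure probability at most $T^Ce^{-c\Lambda}$.

With high probability, the rate $\varrho$ of every pair and token, and either of its estimates $\varrho'$, satisfy

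$$|\varrho'-\varrho|\le\sqrt{\varrho/(\Lambda R)}+1/(\Lambda R).\tag{5}$$

For the at most $3T_0$ rates above $1/T_0$, this is Bernstein's inequality. A smaller rate produces $\Lambda$ or more arrivals with probability at most $\varrho T_0/\Lambda!$, and these rates sum to at most 3. In particular, a rate and its estimate agree within a factor of two whenever either is at least $c/R$.

Define $\hat H_k$ from $\hat D$ as $H_k$ is defined from $D$. For $x\le T_0$, its summands are independent and lie in $[0,1]$. Their means lie between $1-e^{-xD(k,j)}$ and $\min\{1,xD(k,j)\}$, by Poisson thinning and Jensen's inequality. Chernoff bounds at powers of two give, with high probability,

$$\Lambda+\hat H_k(x)\asymp\Lambda+H_k(x)\qquad\text{for all }x\le T_0\text{ and all }k\text{ with }p_k\ge1/R.$$

Condition on these events. Freeze the tokens with $\hat p_k<\Lambda/R$, and call the others *active*.

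Fix an active $k$ and drop its subscript. Put $\hat v=\hat p\sigma_k^2$, and let $b$ solve $b^2=\Lambda+\hat H(\hat v/b^\kappa)$. Let $W$ be the least power of two that is at least $\max\{\hat v/b,100/\hat p\}$. Then

$$b\le C\sqrt\Lambda\,b_k,\qquad v/W\le2b,\qquad bW\le CR,\qquad H(b^{1-\kappa}W)\le Cb^2.\tag{6}$$

For the first bound, $b\ge b_k$ implies $b^2\le C(\Lambda+H(\lambda_k/b_k^\kappa))$. The third uses $b\le b^2\le CpR$. The fourth uses concavity of $H$ and $H(x)\le px$.

Split the partners as follows.

- The *top* is $A=\{j:\hat D_j\ge1/W\}$. By (5) and (6), $|A|\le Cb^2$.
- For $K=1$, the *middle* is $B=\{j:1/(bW)\le\hat D_j<1/W\}$, and $|B|\le Cb^2$. The remaining partners form the *tail*. They have $D_j\le2/(bW)$ and total mass at most $Cb/W$.
- For $K\ge2$, the middle $B$ consists of all partners outside $A$. Its mass is at most $Cb^2/W$.

In both cases $D_j\le2/W$ on $B$. If $A$ is empty, omit all instructions concerning it.

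Let $\mu=\sum_AD_j$ and $\tilde\mu=\sum_A\tilde D_j$. As $A$ is independent of $\tilde D$, (5) also holds for $\tilde\mu$ with high probability. The *working weights* $\pi$ start at $\tilde D|_A$ and stay in

$$\mathcal P=\Big\{\pi:\ 0\le\pi_j\le4\hat D_j,\ \ \sum_A\pi_j=\tilde\mu\Big\}.$$

Their target is $\pi_j^*=\tilde\mu D_j/\mu$, which lies in $\mathcal P$. With $\|\pi\|_*^2=\sum_A\pi_j^2/\hat D_j$, (5) gives initially

$$\|\pi-\pi^*\|_*^2\le Cb^2/R.\tag{7}$$

Keep only top partners in the holdout list of $k$. For now, treat all gap and holdout lists as infinite. These lists are mutually independent, and each has i.i.d. entries.

**Step 2: estimators.** Each round moves one row, by the distance $b^{-1/2}\le1$ for that token. For an interval of $w\le W$ rounds, let $d_j$ be the change in $g_{kj}$ between its endpoints. Assumptions 1 and 2 give

$$\|d_j\|\le\frac w{\sqrt b}+\delta_j,\qquad\sum_j\delta_j\le w,\qquad\sum_jD_j\|d_j-\bar d\|^2\le4v.\tag{8}$$

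Here $\delta_j$ is the distance moved by partner $j$, and $\bar d=\sum_jD_jd_j/p$.

Draw two batches of length $w$, and evaluate one at each endpoint. Let $E,E'$ be the next unread gaps of the pair $(k,j)$, and put

$$Y_j=\mathbf 1\{(k,j)\text{ occurs in both batches}\}\,\lceil E/w\rceil\,\lceil E'/w\rceil.$$

The vector $Y_jd_j$ is observable. Gaps are read only when the indicator is 1, and only for top pairs and, if $K=1$, middle pairs. Both tokens of a pair share the gaps read.

**Lemma 3.** The $Y_j$ are independent, with mean 1 and variance at most $4/(wD_j)^2$.

*Proof.* Put $a=1-e^{-wD_j}$. The pair occurs in each batch with probability $a$, and $\lceil E/w\rceil$ is geometric with parameter $a$. So $\mathbb EY_j=1$ and

$$\operatorname{Var}Y_j=\Big(\frac{2-a}a\Big)^2-1=\frac1{\sinh^2(wD_j/2)}\le\frac4{(wD_j)^2}.$$

Independence follows from that of the Poisson processes. ∎

Suppose weights $\alpha_j$ are independent of the $Y_j$, are supported on at most $Cb^2$ partners, and satisfy $\mathbb E\alpha_j^2\le CD_j^2$. Lemma 3 and (8) give

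$$\mathbb E\Big\|\sum_j\alpha_j(Y_j-1)d_j\Big\|^2\le\frac C{w^2}\Big(b^2\,\frac{w^2}b+w^2\Big)\le Cb.\tag{9}$$

We use four estimators. For fixed endpoints, each is within $C\sqrt b$ of its target with probability at least $0.9$.

1. *Anchor.* Evaluate a batch of length $W$ at one table, and multiply the average observed $g_{kj}$ by $\tilde p$, using zero if none is observed. The target is $\tilde p\,\nabla_kf/p$. Since $pW\ge50$, there are at least $pW/2$ observations with probability at least $0.92$. The mean squared error is then at most $Cv/W\le Cb$.

2. *Middle.* The target is $\sum_BD_jd_j$. For $K=1$, use $\sum_B\alpha_jY_jd_j$, where $\alpha_j$ is 2 divided by the sum of three further gaps. This weight has mean $D_j$ and variance $D_j^2\le4/w^2$, so (8) and (9) bound the mean squared error by $Cb$. For $K\ge2$, evaluate one batch at both endpoints, add the $d_j$ of its middle arrivals, and divide by $w$. The variance is $w^{-1}\sum_BD_j\|d_j\|^2\le Cb$.

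3. *Working.* Use $\sum_A\pi_jY_jd_j$, with target $\sum_A\pi_jd_j$. Apply (9).

4. *Check.* Let $\alpha$ be $\tilde\mu$ times the empirical distribution of $\lceil\tilde\mu W\rceil$ holdout entries. Use $\sum_A\alpha_jY_jd_j$, with target $\sum_A\pi_j^*d_j$. Here $\mathbb E\alpha_j^2\le(\pi_j^*)^2+\pi_j^*/W\le CD_j^2$, so (9) applies. By (8), $\sum_A\alpha_jd_j$ has variance at most $Cv/W\le Cb$.

Repeat each estimator $\Lambda$ times independently. Select the repetition that is the center of the smallest ball containing a majority of the repetitions. If a majority lies within $r$ of the target, the selected point lies within $3r$. So it is *accurate*, meaning within $C\sqrt b$ of its target, with probability at least $1-e^{-c\Lambda}$.

The $\Lambda$ weight vectors used for checks form the current *holdout*. We reuse it for all intervals until an alarm occurs.

**Step 3: one round.** In round $t\le R$, consider every power of two $w\le\max_kW_k$ that divides $t$. Draw the batches for anchors of length $w$ at $\Theta^t$ and, if $t>0$, for the interval $(t-w,t]$. All tokens share these batches. Over all rounds, they take time at most $C\Lambda^2R$.

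For token $k$, let $t_0$ be the largest multiple of $W$ not exceeding $t$. The binary expansion of $t-t_0$ splits $(t_0,t]$ into at most $\log_2W$ of these intervals. Let $\hat B$, $\hat P$ and $\hat P'$ be the sums of their middle, working and check estimates. Set

$$\hat g=(\text{anchor at }t_0)+\hat B+\hat P,\qquad\varepsilon=\Lambda\sqrt b.$$

From now on, $d_j$ refers to the whole interval $(t_0,t]$. An *alarm* occurs if $\|\hat P-\hat P'\|>3\varepsilon$. It is handled as follows.

- Evaluate a batch of length $2\Lambda W$ at each of $\Theta^{t_0}$ and $\Theta^t$. With high probability, this reveals $d_j$ for every $j\in A$.
- Replace $\pi$ by its $\|\cdot\|_*$-projection onto the convex set $\{\pi'\in\mathcal P:\|\sum_A\pi'_jd_j-\hat P'\|\le\varepsilon\}$.
- Take a new holdout. Recompute the working and check estimates of the current intervals with fresh batches.

An alarm takes time at most $C\Lambda W$. Later rounds use only these intervals and intervals that end later, so no estimate with outdated weights is used.

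Process alarms in a fixed order until none remains. Then choose one active token with $\|\hat g\|>7\varepsilon$, and add $-b^{-1/2}\hat g/\|\hat g\|$ to its row. If there is no such token, output $\Theta^t$.

**Step 4: all estimates are accurate.** The time limit allows at most $T^C$ estimates and holdouts. Anchor, middle and working estimates use randomness that is fresh given the past. By a union bound, they are all accurate with high probability.

For the checks, fix a token and one of its holdouts. Consider a modified run in which this holdout never raises an alarm. The tables in that run do not depend on this holdout, so all checks that use it are accurate with high probability. The true run agrees with the modified one up to and including the check that raises the alarm, after which the holdout is discarded. A union bound over tokens and holdouts shows that all checks in the true run are accurate with high probability.

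Assume from now on that all estimates are accurate. For large $C_2$, the sums $\hat P$ and $\hat P'$ are then within $\varepsilon$ of their targets.

**Step 5: alarms are rare.** At an alarm, $\pi^*$ belongs to the set onto which we project. Also $\sum_A\pi_jd_j$ is more than $2\varepsilon$ from $\hat P'$. The new weights $\pi^+$ have the same sum as $\pi$, so Cauchy–Schwarz and (8) give

$$\varepsilon<\Big\|\sum_A(\pi_j-\pi_j^+)(d_j-\bar d)\Big\|\le\sqrt{8v}\,\|\pi-\pi^+\|_*.$$

By the Pythagorean inequality for projections, $\|\pi-\pi^*\|_*^2$ falls by at least $\varepsilon^2/(8v)$. By (7), the token has at most $bv/R$ alarms. Using $bW\le CR$, all alarms together take time at most $C\Lambda\sum_kv_k\le C\Lambda R$. For large $C_3$, training therefore fits in its period.

The finite lists also suffice with high probability. A pair whose gaps are read has $D_j\ge c/R$. It arrives at most $2D_jT_0$ times during training, so it needs at most $5D_jT_0$ gaps, and its list has at least that many. A token needs at most $C\Lambda\mu W(1+bv/R)\le C\Lambda\mu R$ holdout entries, and it has at least $\mu T_0/2$. Finally, the six periods have total length $T/2$, so they contain at most $T$ samples with high probability. For large $C_2$, the total failure probability is at most $T^{-2}$.

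**Step 6: descent.** Suppose $f$ has not increased up to round $t$. By (4) and (5), using $\tilde p$ and $\tilde\mu$ in place of $p$ and $\mu$ causes errors of at most

$$\frac C{\sqrt{pR}}\sqrt{2pR}\le C\qquad\text{and}\qquad\frac C{\sqrt{\mu R}}\sqrt{16\mu R}\le C.$$

For $K=1$, ignoring the change in the tail causes an error of at most

$$\frac{Cb}W\cdot\frac W{\sqrt b}+\frac2{bW}\cdot W\le C\sqrt b.$$

These errors and those of the anchor and $\hat B$ total at most $\varepsilon$. When no alarm remains, $\hat P$ is within $4\varepsilon$ of $\sum_A\pi_j^*d_j$. Hence $\|\hat g-\nabla_kf(\Theta^t)\|\le5\varepsilon$.

Each move therefore lowers $f$ by at least $2\varepsilon/\sqrt b-p/(2b)>1$. By induction $f$ never increases, and the algorithm stops in fewer than $R$ moves.

At the output, every active token has $\|\nabla_kf\|^2\le144\Lambda^2b$. Every token satisfies (4), and frozen tokens have $2p_kR\le4\Lambda$. Undoing the scaling multiplies squared gradients by $L\Delta/R=O(\Lambda^2L\Delta/T)$. Together with (6), this proves the high-probability bound.

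On the failure event, the rows have moved a total distance of at most $R$. So $\|\nabla_kf\|^2\le Cp_kR^2$ in rescaled units. This adds at most $Cp_k\le C\min\{p_kT,b_k\}$ to the expectation, which proves the last claim. ∎

### A.4 Proofs of the corollaries

By Theorems 1 and 2, $\mathfrak R_k=\tilde\Theta(r_k)$, and here $\lambda_k=p_kT$.

In Corollary 1, $H_k(\lambda_k)$ equals $1$ for the matching and $N$ for the product distribution.

For Corollary 2, $D(k,j)\le p_j$ gives $H_k(x)\le\sum_j\min\{1,xp_j\}=O(\log(2+x))$.

For Corollary 3, splitting the sum at rank $x^{1/\nu}$ gives

$$1+\sum_j\min\{1,xp_j\}\asymp1+x^{1/\nu}\qquad(x\le T).$$

For any $D$, this yields $b_k^2=O\big(1+(T/b_k^\kappa)^{1/\nu}\big)$, and so $b_k=O(T^{1/(2\nu+\kappa)})$. For the product distribution it yields $b_k^2\asymp1+(p_k^2T/b_k^\kappa)^{1/\nu}$, and so $b_k\asymp1+(p_k^2T)^{1/(2\nu+\kappa)}$. Finally, $p_k\asymp n^{-\nu}$, and $b_k=O(p_kT)$ when $n\le T^{1/\nu}$. ∎
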